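# The Excluded Minors for K5-Friendly Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is *K5-friendly* if its cut polytope is the projection of the polytope defined by the triangle and pentagonal inequalities. Kaparis, Letchford and Mourtos showed that this property is minor-closed, and that all $G_{12}$-minor-free graphs have it. We prove their conjecture that a graph is K5-friendly if and only if it has no $K_6$, $C_7^2$ or $DW_5$ minor. The proof uses two of their computer verifications as base cases, one for graphs with at most eight nodes and one for $L(K_{3,3})$. No further computation is needed.

**Keywords.** Max-cut, polytope, graph minor.

## 1 Introduction

The max-cut problem asks for a cut of largest weight in an edge-weighted graph $G$. Equivalently, it asks to maximise a linear function over the *cut polytope* $\mathrm{CUT}(G)$, the convex hull of the incidence vectors of the cuts. The relaxation given by the triangle inequalities projects onto $\mathrm{CUT}(G)$ exactly when $G$ has no $K_5$ minor [2, 3].

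Kaparis, Letchford and Mourtos [10] asked what happens when further inequalities are added. They call $G$ *K5-friendly* if the triangle and pentagonal inequalities suffice. They proved that such graphs form a minor-closed family, and that it contains all graphs without a certain six-node minor $G_{12}$. They also found three excluded minors and conjectured that there are no others. We prove this conjecture.

**Theorem 1** *A graph is K5-friendly if and only if it has none of $K_6$, $C_7^2$ and $DW_5$ as a minor.*

Since $G_{12}$ is a minor of all three graphs, Theorem 1 contains [10, Theorem 2]. It also shows that K5-friendliness can be recognised in polynomial time by three explicit minor tests [16]. Polynomial solvability of max-cut on these graphs already follows from Kamiński [9]. What is new is that one explicit linear program, with $O(n^5)$ constraints, is exact on all of them.

The proof relies on the two computations from [10] recalled as (F3) below. It does not need a description of all $C_7^2$-minor-free graphs. Polyhedral arguments first restrict the nodes of degree three in a minimal counterexample. We then contract these nodes, and show that the result is small or 4-connected. In the latter case a theorem of Ding, Lewchalermvongs and Maharry [8] applies.

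Section 2 reviews the results that we use. Section 3 contains the polyhedral arguments, and Section 4 the connectivity arguments. Section 5 completes the proof, and Section 6 lists some open questions.

### 1.1 Notation and terminology

Graphs are simple. We write *friendly* for K5-friendly, and call a graph *clean* if it has no $K_6$, $C_7^2$ or $DW_5$ minor. The double wheel $DW_n$ consists of an $n$-circuit and two adjacent nodes joined to all of it.

The graph $C_7^2$ is the complement of a 7-circuit. So a seven-node graph contains $C_7^2$ whenever its complement is a 7-circuit or a disjoint union of paths. We often exhibit a $C_7^2$ minor by listing such a circuit or path that contains the complement.

A *separation* $(P,T,Q)$ is a partition of the nodes with no edge between the non-empty *sides* $P$ and $Q$. Its *order* is $|T|$. A node is *cubic* if it has degree three, and a *pentagon* is a 5-circuit of cubic nodes. A graph is *4-coverable* if some four nodes meet all edges.

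The $Y$–$\Delta$ operation deletes a cubic node and makes its neighbours pairwise adjacent. To *split* a node of degree four as $(a,b\,|\,c,d)$ is to replace it by two adjacent cubic nodes, its *halves*, one joined to $a,b$ and the other to $c,d$.

## 2 Literature Review

### 2.1 Graph minors

We use the following results.

- **(M1)** [8] Apart from five graphs, every 4-connected graph without a $C_7^2$ minor is planar, 4-coverable, a double wheel, $K_6$ or $L(K_{3,3})$.
- **(M2)** [14] A 4-connected graph without an octahedron minor is the square of an odd circuit. Hence a 4-connected graph with at least six nodes has an octahedron or $C_7^2$ minor.
- **(M3)** [5] Let a 3-connected graph have a triangle $S$ and a 3-connected minor $N$. Then it has a 3-connected minor in which $S$ is a triangle, and from which a copy of $N$ arises by deleting or contracting edges of $S$ only. If $N=K_5$, this minor can be taken to be $K_5$.
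- **(M4)** (Halin; see [11]) A 3-connected non-planar graph without a $K_5$ minor is the cubic graph $V_8$, or has three nodes whose removal leaves at least three components.
- **(M5)** [13] In a 4-connected graph, every circuit whose nodes all have degree at least five has an edge whose deletion preserves 4-connectivity.
- **(M6)** [15] The cubic graphs of girth at least five on at most twelve nodes are the Petersen graph and two graphs on twelve nodes.

We also use the Gallai–Edmonds decomposition [12], standard facts on 3-connected planar graphs, and Menger's theorem [7]. We need the last in its augmenting form: a family of disjoint paths that is not maximum can be enlarged while keeping its end-nodes.

### 2.2 Cut polytopes

We encode a cut by $s\in\{\pm1\}^V$, so that $x_{ij}=(1-s_is_j)/2$. A valid inequality then reads $\sum w_{ij}s_is_j\le M$, and *switching* means changing the signs of some $s_i$. An edge is *frustrated* by $s$ if $w_{ij}s_is_j<0$. A circuit is *odd* if it has an odd number of negative weights.

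The *triangle* and *pentagonal* inequalities are the switchings of $(\sum_{i\in S}s_i)^2\ge1$ with $|S|=3$ and $|S|=5$. They define a polytope $P_n(K5)$, and they describe $\mathrm{CUT}(K_5)$. Up to permutation and switching, the only other facet of $\mathrm{CUT}(K_6)$ is $(2s_1+s_2+\dots+s_6)^2\ge1$; see [6].

For planar graphs, the facets come from chordless circuits and from bounds on edges that lie in no triangle [3]. The facets for $K_{3,3}$-minor-free graphs are given in [4].

### 2.3 Friendly graphs

A graph $G$ on $n$ nodes is friendly if $P_n(K5)$ projects onto $\mathrm{CUT}(G)$. The following facts are from [10]; (F2) rests on [1, 2, 3].

- **(F1)** Friendliness is minor-closed, and $K_6$, $C_7^2$ and $DW_5$ are not friendly.
- **(F2)** Planar graphs are friendly, and so are $k$-sums of friendly graphs with $k\le3$.
- **(F3)** Every clean graph with at most eight nodes is friendly, and so is $L(K_{3,3})$.

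The statements in (F3) were verified by computer; see Subsection 4.3 and the proof of Proposition 5 in [10]. By (F1), it remains to prove that clean graphs are friendly.

## 3 Polyhedral Reductions

### 3.1 Some small graphs

We need the following graphs.

- $\Pi$ is the triangular prism together with a node joined to all of it.
- $K_4\square K_2$ consists of two copies of $K_4$ joined by a perfect matching.
- $W$ has triangles $adu$ and $bev$, edges $av$ and $bu$, a node $z$ joined to $a,b,d,e$, and a node $c$ joined to $u,v,d,e$.
- $Y$ has a circuit $a_1a_2a_3a_4$, nodes $b,b'$ joined to $a_1,a_2$, and nodes $c,c'$ joined to $a_3,a_4,b,b'$. We put $Y^+=Y+bb'$.
- $W_1$ arises from $W$ by splitting $z$ as $(a,e\,|\,b,d)$. Splitting also $c$, as $(u,e\,|\,v,d)$, gives $W_2$.

**Lemma 1** *A clean, non-planar, 4-connected graph with at least seven nodes is 4-coverable or is one of $L(K_{3,3})$, $\Pi$, $K_4\square K_2$, $W$, $Y$ and $Y^+$. Moreover, $Y^+$ and $W_2$ are clean.*

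**Proof.** The last five graphs in the list are 4-connected and pairwise non-isomorphic, and lie in none of the families of (M1). We check that they have no $C_7^2$ minor. They are then the five exceptions.

The complement of $\Pi$ contains a 6-circuit. Contracting an edge of a 4-regular graph on eight nodes gives a cubic node, or a complement that is 2-regular on six nodes. In $Y^+$, contracting $bb'$, $ba_1$, $ca_3$ or $a_3a_4$ gives a cubic node. Contracting $a_1a_2$, $a_1a_4$ or $bc$ leaves a circuit of length three or six in the complement.

The degrees of $Y^+$ are too small for a $K_6$ or $DW_5$ minor, and $W_2$ has too few edges for one. A $C_7^2$ minor of $W_2$ requires three contractions that cover the four cubic nodes. One of them undoes a split, so it is a minor of $W_1$. It is not a minor of $W$, so both halves of $z$ are contracted outwards. This gives $W-z+ae+bd$ plus at most one edge. The complement of $W-z+ae+bd$ consists of a triangle and a 4-circuit, and one of these survives. □

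**Lemma 2** *Every 4-coverable graph is friendly.*

**Proof.** Let $Q$ be the cover and let $x\in P_n(K5)$. The probability distributions on the eight cuts of $Q$ that agree with $x$ lie on a line. For $y\notin Q$, those that extend to $Q\cup\{y\}$ in agreement with $x$ form an interval.

Any two of these intervals meet, because $K_6\setminus e$ is friendly. By Helly's theorem they have a common point. Starting from it, extend to the nodes $y$ independently, conditionally on the cut of $Q$. □

### 3.2 A minimal counterexample

From now on, $G$ is a clean, unfriendly graph with the fewest nodes and, subject to that, the fewest edges. We fix a facet $\sum w_{ij}s_is_j\le M$ of $\mathrm{CUT}(G)$ that is not valid for $P_n(K5)$. The use of $Y$–$\Delta$ in part (b) below follows [10].

**Lemma 3**

(a) *$G$ is non-planar and 3-connected, has at least nine nodes, and is not $L(K_{3,3})$. Every separation of order three has a side with one node.*

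(b) *No cubic node lies in a triangle. Applying $Y$–$\Delta$ to pairwise non-adjacent cubic nodes gives an unfriendly graph.*

(c) *All weights are non-zero. At each node, each $|w_e|$ is less than the sum of the others.*

(d) *No two cubic nodes have two common neighbours.*

(e) *No pentagon is odd.*

(f) *Deleting pairwise non-adjacent cubic nodes leaves at least seven nodes.*

**Proof.** (a) Use (F2) and (F3). A separation of order at most two, or of order three with two nodes on each side, would express $G$ as a sum of proper minors.

(b) $G$ is a 3-sum of the reduced graph and copies of $K_4$. If a cubic node lies in a triangle, reducing it gives a proper minor.

(c) Minimality gives the first claim. Suppose that $e=yp$ violates the second at $y$, and switch so that $w_e>0$. Put $\rho=1-2x$ for $x\in P_n(K5)$. The triangle inequalities give $|\rho_{yk}-\rho_{pk}|\le1-\rho_{yp}$. Hence $w^T\rho\le w'^T\rho+w_e$, where $w'$ arises by contracting $y$ into $p$. Since $G/e$ is friendly, $w'^T\rho\le M-w_e$, a contradiction.

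(d), (e) By (c), a tight vector frustrates at most one edge at a cubic node $y$. If $i,j$ are neighbours of $y$, then on tight vectors $s_is_j$ is an affine function of $s_ys_i$ and $s_ys_j$. A failure of (d) would thus give an equation on four edges that holds on the facet. An odd pentagon would always have exactly one frustrated edge, giving an equation on five edges. Both contradict (c).

(f) After switching, a cubic node has weights $J_{12}+J_{13}$, $J_{12}+J_{23}$ and $J_{13}+J_{23}$, with all $J_{ij}>0$. Maximising over its sign gives
$$\sum_{i<j}J_{ij}(1+s_is_j).\tag{1}$$
By (b) and (d), $Y$–$\Delta$ creates no parallel edges. So (1) turns $w$ into a facet of the reduced graph with full support, in which the new triangles are not odd. If at most six nodes remain, the reduced graph is $K_6$, by (b) and (F3). But all triangles are odd in the facets of $\mathrm{CUT}(K_6)$ with full support. □

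### 3.3 Two exceptional graphs

In this subsection, the name of a node also denotes its sign, and $[\,\cdot\,]$ is an indicator.

Consider a node of degree four, switched to have positive weights. By Lemma 3(c), we can write $w_i=\lambda+\sum_jJ_{ij}$ with non-negative *parameters* $\lambda$ and $J_{ij}$. Take $\lambda$ maximal. Then $\lambda>0$, and no two disjoint index pairs both have positive $J$. Maximising over the sign of the node gives
$$\lambda|s_1+s_2+s_3+s_4|+\sum J_{ij}(1+s_is_j).\tag{2}$$

For a node split as $(a,e\,|\,b,d)$, apply (1) to one half and then (2) to the other. Apart from the weight of the middle edge, we obtain
$$\lambda|a+b+d+e|+\sum J_{ij}(1+ij),\qquad\lambda,\ J_{ae},\ J_{bd}>0.\tag{3}$$
The strict inequalities again come from Lemma 3(c). Both formulas remain valid when the positive parameters are perturbed. The weights depend linearly on these parameters, and determine them.

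Let $f$ be the function obtained by eliminating some nodes in this way. We shall write $M-f$ as a non-negative combination of non-negative functions, using as few as possible. The multipliers, the parameters, the remaining weights and $M$ then satisfy a homogeneous linear system. Discard the multipliers and parameters that are zero, and call the other variables *active*. We have:

**(R)** *Every real solution in the active variables is a multiple of the given one.*

Indeed, small perturbations in both directions give valid inequalities. Since $w$ is a facet, a solution differs from a multiple of the given one only in the multipliers. A non-zero difference would allow us to remove a multiplier.

In particular, no two active parameters or weights belong to the same product $s_is_j$, since one could be traded for the other.

**Proposition 1** $G\ne W_1$.

**Proof.** Eliminate $u$ and $v$ by (2), with parameters $\lambda_u,\lambda_v$, and the halves of $z$ by (3). Fix $a=1$, and call the four values of $\sigma=(b,c)$ *states*. For some state $\sigma_u$, the $\lambda_u$-term equals
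$$\lambda_u\big(1+2[\sigma=\sigma_u]\big)+\tfrac12\lambda_u(\pm1\pm b\pm c\pm bc)\,d.$$
The $\lambda_v$-term is similar, with $e$ in place of $d$. Also, $|a+b+d+e|$ equals $2+d+e$ if $b=1$, and $1+de$ otherwise.

In each state, the coefficient of $de$ in $M-f$ is non-positive. So we can write $M-f$ as
$$x_\sigma(1+d)(1-e)+x'_\sigma(1-d)(1+e)+y_\sigma(1+d)+y'_\sigma(1-d)+z_\sigma(1+e)+z'_\sigma(1-e)$$
with non-negative multipliers.

The positive numbers among $y_\sigma$ and $y'_\sigma$ are *$d$-masses* on $\sigma$, and $2\lambda_u$ is a $d$-mass on $\sigma_u$. Define *$e$-masses* likewise. A parameter $J$ on two of $a,b,c$ is a *side term*; it puts $2J$ on each of two states. Comparing coefficients gives the following.

1. $x_\sigma+x'_\sigma=J_{de}+\lambda[b=-1]$.
2. Masses and side terms put the same total $L$ on every state.
3. $D=\sum_\sigma bc\,(x_\sigma-x'_\sigma)$ is a signed sum of all $d$-masses, and also of all $e$-masses.
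4. $4J_{bd}+2\lambda+\sum_\sigma b(x_\sigma-x'_\sigma)$ is a signed sum of the $d$-masses. Similarly, $4J_{ae}+2\lambda-\sum_\sigma(x_\sigma-x'_\sigma)$ is a signed sum of the $e$-masses.

The other coefficients only determine the weights of $ad$, $cd$, $be$ and $ce$.

The variables of item 1 are linked to those of item 2 only through $D$. So (R) forces $D\ne0$, and item 1 has a one-dimensional solution space. As $\lambda>0$, it follows that $J_{de}=0$ and $|D|=2\lambda$, and both sums over $\sigma$ in item 4 vanish. Since $J_{bd},J_{ae}>0$, the masses of each kind total more than $|D|$. Thus masses of each kind occur with both signs in item 3.

Items 2 and 3 are six equations in $L$, $D$, the masses and the side terms. By (R), there are at most five masses and side terms in all, and there is no non-zero solution with $D=0$. In particular, the four states cannot be covered by two opposite $d$-masses and two opposite $e$-masses, one on each state. By symmetry, there are exactly two $e$-masses $m>m'$. Then $|D|=m-m'<L$.

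Suppose that there are only four masses. Some state has none, so there is a side term that fills both of its states. All masses lie on the other two states. Raise the $d$-masses by $\alpha$ each and the $e$-masses by $\beta$ each, with $(\alpha,\beta)\ne0$ chosen to keep those two totals equal. Adjusting the side term gives a solution with $D=0$, a contradiction.

So there are five masses and no side term. Only the state of $m'$ has two masses. If the other one is $m$, then the three $d$-masses equal $L$, and $|D|=L$. Otherwise it is a $d$-mass $m''$, and the other two $d$-masses equal $L$. They cannot be opposite, so $|D|=2L-m''>L$. Both cases are impossible. □

**Proposition 2** $G\ne W_2$.

**Proof.** Eliminate the halves of $z$ and $c$ by (3). After switching, the absolute-value terms are $\lambda|a+b+d+e|$ and $\mu|u+v+d+\kappa e|$, with $\kappa=\pm1$. Fix $d=1$.

In each *branch* $e=\pm1$, the function $M-f$ is a non-negative quadratic in $a,b,u,v$. Consider $K_4$ on these nodes. Call $ab$ and $uv$ *diagonals*, and the other four edges *rim edges*. Let $\varepsilon_{ij}$ be the sign of $w_{ij}$ on rim edges, and $+1$ on diagonals.

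By the facet descriptions for subgraphs of $K_5$, each branch is a non-negative combination of the following *pieces*:

- bounds $1\pm i$;
- edge pieces $(1+\xi i)(1-\xi\varepsilon_{ij}j)$, with $\xi=\pm1$;
- circuit pieces $|C|-2-\sum_C\varepsilon_{ij}\,ij$, for odd circuits $C$;
- if $\varepsilon_{ij}=-\sigma_i\sigma_j$ for some signs $\sigma_i$, pentagonal pieces $2+\sum\sigma_i\sigma_j\,ij+\eta\sum\sigma_i\,i$, with $\eta=\pm1$.

Count multipliers positively in the branch $e=-1$ and negatively in the other. Let $\pi$ be the net pentagonal multiplier. Let $\Delta_{ij}$ be the net multiplier of the circuit and pentagonal pieces that contain $ij$. Let $X$ be $4\pi$ plus twice the net multiplier of all circuit pieces.

Comparing the branches shows that edge pieces cancel $\Delta$ on each rim edge, and that bounds and parameters on $de$ cancel $X$. All other coefficients only determine active parameters, weights and $M$. Thus (R) has these consequences.

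- No diagonal has an edge piece. Hence $|\Delta_{ab}|=\lambda$ and $|\Delta_{uv}|=\mu$.
- Each rim edge has at most one edge piece, with multiplier $|\Delta_{ij}|$.
- Each circuit is used in at most one branch, and there is at most one pentagonal piece.
- There is at most one bound, and none if $X=0$.
- The net circuit and pentagonal multipliers are determined, up to scaling, by which of the following vanish: the multipliers themselves, the rim values $\Delta_{ij}$, and $X$.

Let $h_\pm(i)$ be the coefficient of $i$ in $M-f$ in the branch $e=\pm1$. The strict inequalities in (3) give
$$h_-(a)-h_+(a)>\lambda,\qquad-h_-(b)-h_+(b)>\lambda,$$
$$\kappa\big(h_-(u)-h_+(u)\big)>\mu,\qquad-h_-(v)-h_+(v)>\mu.\tag{4}$$
So a node *needs a bound* unless $|\pi|$ and its two rim values $|\Delta|$ add up to more than its diagonal value. Since $\lambda>0$, some circuit is odd. There are two cases.

*Exactly two triangles are odd.* Number the nodes so that they are $123$ and $124$. The odd circuits are $123$, $124$, $1342$ and $1432$. We have $\pi=0$ and
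$$X/2=\Delta_{12}=\Delta_{13}+\Delta_{14}=\Delta_{23}+\Delta_{24}.$$
Thus node 1 or 2 needs a bound if one of its rim values vanishes. It follows that $\Delta_{12}\ne0$, and that at most one of $\Delta_{13},\Delta_{14},\Delta_{23},\Delta_{24}$ vanishes. By symmetry, only $\Delta_{13}$ and $\Delta_{34}$ can vanish.

If both do, nodes 1 and 3 need bounds. Otherwise, either there are exactly two multipliers, which cancel and give $\Delta_{12}=0$, or there is a single circuit. A single circuit contains both diagonals, and then every node needs a bound. All of these are impossible.

*All triangles are odd.* Let $y_k$ be $\pi/2$ plus the net multiplier of the triangle that avoids $k$. Then $\Delta_{ij}=y_k+y_l$, where $k,l$ are the other two nodes, and $X=2\sum y_k$. The available equations are $y_k=\pi/2$, $\sum y_k=0$, and $y_k=-y_l$ for rim edges $kl$.

If $\pi=0$, then up to symmetry and scaling $(y_a,y_b,y_u,y_v)$ is $(1,0,-1,0)$, $(1,1,-1,0)$ or $(1,1,-1,-1)$. In each case, $a$ and $b$ both need bounds.

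If $\pi\ne0$, then $2y/\pi$ is $\pm(1,1,-1,-1)$, $(1,1,1,1)$, or a permutation of $(1,1,1,-3)$. In the first case every node needs a bound. In the other two, all $|\Delta_{ij}|$ equal $|\pi|$. At a node without a bound, the three contributions to (4) must then have the same sign.

Suppose that the edge piece on $av$ is not in the branch of the pentagonal piece. Then this condition gives $\xi\sigma_a=\eta$ at $v$, but $\xi\sigma_a=-\eta$ at $a$. So $a$ or $v$ has a bound. The same holds for $bu$.

For $(1,1,1,1)$, this applies to both $av$ and $bu$, giving two bounds. For $(1,1,1,-3)$, it applies to one of them, because $\Delta_{av}=-\Delta_{bu}$. But here $X=0$, so there is no bound. □

## 4 Contracting the Cubic Nodes

### 4.1 Systems

Let the nodes of a clean graph $\Gamma$ be partitioned into *plain* nodes, *pairs* and *loose* nodes. A plain node has degree at least four. A pair consists of two adjacent cubic nodes, its halves. A loose node is cubic. Plain nodes and pairs are *units*.

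Let $\Gamma'$ arise by contracting the pairs. A set of nodes *contains* a unit if it contains the whole unit.

**Definition 1** *$\Gamma$ is a* system *if the following hold.*

- **(S1)** *Contracting the pairs creates no parallel edges.*
- **(S2)** *No two loose nodes are adjacent or have two common neighbours in $\Gamma'$.*
- **(S3)** *A loose node in a triangle of $\Gamma'$ has a plain neighbour that is not adjacent in $\Gamma'$ to its other two neighbours.*
- **(S4)** *No separation of $\Gamma$ of order at most three has a unit on each side.*

A loose node as in (S3) is *tied*, and the plain neighbour is its *anchor*. Other loose nodes are *free*.

Applying $Y$–$\Delta$ to all loose nodes of $\Gamma'$ gives a graph $H$ on the units. Free nodes give *free triangles* of $H$. For a set $A$ of units, $\tilde A$ consists of their nodes and the loose nodes adjacent to them. Two adjacent nodes of $H$ are *twins* if they have degree four and three common neighbours.

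**Lemma 4** *Assume (S1)–(S3).*

(a) *A unit in $k$ free triangles has degree at least $4+k$ in $H$, and anchors have degree at least five. Deleting any one edge from each free triangle gives a minor $K$ of $\Gamma$. If $H$ is 4-connected, $K$ can be chosen 4-connected.*

(b) *A node set of $\Gamma'$ with at most three neighbours does not contain exactly one unit.*

(c) *A non-empty node set of $\Gamma$ with at most three neighbours that contains no unit is connected, has at most three nodes, and has exactly three neighbours.*

(d) *If (S4) holds too, then $\Gamma$ is 3-connected and $H$ is 2-connected. If $(A,S,B)$ is a separation of $H$ of order two, then $S$ consists of two pairs, and each half has one neighbour in $\tilde A$ and one in $\tilde B$.*

**Proof.** (a) The degree bounds follow from (S2) and (S3). To obtain $K$, contract each tied node into its anchor and each free node into a neighbour. For the last claim, apply (M5) to the free triangles in turn.

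(b) Such a unit would be adjacent to at most one loose node of the set, by (S2). By (S3), it would then have degree at most three.

(c) The set consists of loose nodes, and of halves whose mates are among its neighbours. Conditions (S1)–(S3) allow only one loose node with at most two halves adjacent to it, or at most three pairwise adjacent halves. In each case there are three neighbours.

(d) The first claim follows from (c). For the rest, (S4) gives $\tilde A$ and $\tilde B$ at least four neighbours each. □

Contracting a pair $m=uv$ to a plain node preserves (S1)–(S3) and does not change $H$. We call $m$ *critical* if this destroys (S4). There is then a *critical separation* $(P,T,Q)$, with $T=\{u,v,s_1,s_2\}$ and a unit on each side.

By Lemma 4(b), each side contains two units. By (S4), each of $u,v$ has one neighbour on each side. For every pair $m$, critical or not, Lemma 4(c) and (S4) show that $\Gamma/m$ is 3-connected.

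**Lemma 5** *If $m=uv$ is critical, then no separation of $\Gamma\setminus uv$ of order at most three has a unit other than $m$ on each side.*

**Proof.** Let $(A,Z,B)$ be one. By (S4), we may assume $u\in A$ and $v\in B$. Take a critical separation with $|Z\cap Q|\le1$, and put $S=\{s_1,s_2\}$. The neighbours of $Q\cap A$ lie in
$$\{u\}\cup(Z\cap Q)\cup(S\setminus B),$$
and similar statements hold for the other three intersections. An intersection that contains a unit needs four neighbours.

One of the two units in $Q$ avoids $Z$, and we may assume that it lies in $A$. Then $|Z\cap Q|=1$ and $S\cap B=\emptyset$. So $P\cap B$ has at most three neighbours, and the unit in $B$ lies in $Q\cap B$. This forces $S\subseteq Z$, and hence $Z\cap P=\emptyset$. Now neither $P\cap A$ nor $P\cap B$ can contain a unit, a contradiction. □

### 4.2 Critical separations

Fix a critical separation $(P,T,Q)$. We say that $P$ *supplies* a graph if it is a minor of $\Gamma[P\cup T]$ in which the nodes of $T$ stay distinct.

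An *apex* is a further node joined to all of $T$. For $T=\{x_1,\dots,x_4\}$, a *diamond on $x_1,x_2$* consists of two further adjacent nodes, joined to $x_1,x_2,x_3$ and to $x_1,x_2,x_4$ respectively. We use two observations.

- **(D1)** A diamond on $x_1,x_2$, an apex, and a path through $T$ from $x_1$ to $x_2$ form $C_7^2$.
- **(D2)** A diamond on $x_1,x_2$, an apex, and all edges on $T$ except $x_3x_4$ form $DW_5$.

A side may have one or more of the following types.

- *Type A.* For some $t\in T$, it supplies an apex together with the three edges from $t$ to the rest of $T$. Moreover, either it supplies a diamond on any two nodes of $T-t$, or two nodes of $T$ are adjacent and it supplies a diamond on the other two.
- *Type B.* For some labelling $(t,x,h,x')$ of $T$, it supplies a diamond on $t,h$ together with $tx$ and $tx'$. It also supplies an apex together with either of the paths $x'txh$ and $xtx'h$. If $\{t,x\}=\{u,v\}$, the labelling $(x,t,x',h)$ works too, and symmetrically for $x'$.
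- *Type C.* It supplies an apex together with five edges on $T$.

**Lemma 6**

(a) *Either $P$ has type B or C, or it contains twins and has type A.*

(b) *If adding a triangle on $m,s_1,s_2$ to $\Gamma/m-Q$ gives a graph with a $K_5$ minor, then $P$ has type A.*

**Proof.** A *core* is a minor model of $K_5$ or of the octahedron, in which three nodes are *roots* and the edges between roots are omitted. The other branch sets are *inner*. We first find a core whose inner sets lie in $P$, together with three disjoint paths from $T$ to its three root sets that avoid the inner sets. In case (b), this is immediate from (M3).

*Finding a core in case (a).* Choose a smallest set $X$ of nodes of $\Gamma'$ inside $P$ that contains a unit and has at most three neighbours. By Lemma 4(b) and minimality, it has exactly three neighbours, which we call its roots. Each has at least two neighbours in $X$.

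Form $R$ from $X$ and its roots by applying $Y$–$\Delta$ to the loose nodes of $X$ and adding a triangle on the roots. Then $R$ is 4-connected, by minimality.

Contract the tied nodes of $X$ into their anchors, and each free node with two root neighbours into its third neighbour. For each other free node of $X$ in turn, use (M5) to delete an edge of its triangle. The degree condition holds at roots too, since each has two neighbours in $X$. We obtain a 4-connected graph $R_0$ that, apart from the root triangle, is a rooted minor of $\Gamma$.

We claim that there are three disjoint paths from $T$ to the three roots, avoiding $X$. If not, Menger's theorem and (S4) show that two roots are pairs that separate $X$ from $Q$. Each has only two edges towards the side of $X$, and these end in $X$. So, with $z$ the third root, $X\cup\{z\}$ has only these two neighbours. It contains at least three units. Removing the two neighbours of one pair then gives a smaller choice of $X$. This proves the claim.

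The side $Q$ supplies a triangle on any three nodes of $T$. For a triple containing $u$ and $v$, use a component of $Q$ that contains a unit. For the others, use the 3-connectivity of $\Gamma/m$. Thus $R_0$ is clean.

If $R_0=K_5$, the two units of $X$ are twins. (A loose root is then tied, and its anchor replaces it in $H$.)

Otherwise $R_0$ has an octahedron minor, by (M2). Apply (M3) to the root triangle. If no edge of the triangle has to be contracted, we have a core. Otherwise, two or three roots share the four edges of one octahedron node. If they share them as $3+1$ or $2+1+1$, contract the single edges. If they share them as $2+2$, the third root is the opposite node. In that case, contract an edge of the remaining 4-circuit that joins neighbours of the first two roots. Each case gives an octahedral core.

*Adding a fourth path.* Prune each root set to a minimal tree that keeps its two or three edges to inner sets, and extend the three paths to these trees.

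A set of three nodes separating $T$ from the model would lie on these paths, so it would avoid the inner sets. By (S4) and Lemma 4(c), the inner sets would then consist of at most three cubic nodes in all. This is impossible, since there are at least two and each has four neighbours. So we can augment to four disjoint paths, keeping the three old ends.

If the new end is in an inner set, add its path to that set. Otherwise two paths end on one root tree. Detach one of them, together with the part of the tree that leads on to an inner set, and add it to that set. Now each root set is joined to its own node of $T$, and the fourth node $t$ lies in an inner set.

*The three types.* For a $K_5$ core, the other inner set is an apex, and $t$ is joined to the roots. The root trees are paths, so either of the two paths could have been detached, and we choose a non-trivial one if possible. Separating $t$ from its inner set then gives a diamond on any two roots. If both paths are trivial, their ends form a pair inside $T$, and we obtain a diamond on the other two nodes. This is type A.

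Suppose that the roots form a triangle of the octahedron. Let $h$ be the root opposite to $t$. The other two inner sets form a diamond on $t,h$. Contracting one of them into $x$ or $x'$ gives an apex and the required path. If $\{t,x\}=\{u,v\}$, then $t$ has only one neighbour in $P$. Make $t$ a root, and merge $x$ with its other inner neighbour, to obtain the second labelling. This is type B.

Otherwise the inner sets form a path $c_1c_2c_3$. Two roots are joined to all of it, and the third root $x$ is joined to $c_1,c_3$. We may assume $t\notin c_3$. Contracting $c_3$ into $x$ gives type C. □

**Lemma 7** *In a non-planar system, both sides of every critical separation contain twins.*

**Proof.** Otherwise, by Lemma 6, we may assume that $Q$ has type B or C.

Suppose that $P$ has type A, with special node $t_P$. The side $Q$ supplies an apex with either of two perfect matchings on $T$. So the second alternative in type A gives $C_7^2$, by (D1). In the first alternative, (D1) applies if $Q$ supplies an apex and a path through $T$ with $t_P$ in its interior. This fails only if $Q$ has type B with $h=t_P$, and then (D2) applies.

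So $P$ does not have type A. Hence it has type B or C, and by symmetry $Q$ does not have type A either. By Lemma 6(b), $\Gamma/m$ has no $K_5$ minor.

Suppose that three nodes of $\Gamma/m$ leave three components. By Lemma 4(c), two of them contain units. By (S4), $m$ is one of the three nodes and has two edges to each of these components. No edge of $m$ is left for the third. Hence $\Gamma/m$ is planar, by (M4).

Each side can now be drawn in a disc with $T$ on the boundary and $u,v$ consecutive. This excludes type C. The two cyclic orders differ, since $\Gamma$ is not planar. Label $T$ for $P$ so that $\{t,x\}$ and $\{x',h\}$ are $\{u,v\}$ and $\{s_1,s_2\}$, in some order. The cyclic orders are $(t,x,h,x')$ for $P$ and $(t,x,x',h)$ for $Q$.

By (D1), it suffices that $Q$ supplies an apex and the path $xx'h$. It does so unless $x'$ plays the role of $h$ for $Q$. If $\{x',h\}=\{u,v\}$, the edge $x'h$ is present anyway. Otherwise use the second labelling for $P$, which exchanges $x'$ and $h$. □

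### 4.3 Systems with at least eight units

**Lemma 8** *A system with at least eight units has no twins.*

**Proof.** Take a counterexample $\Gamma$ with the fewest nodes. Every pair is critical. Let $A=\{a_1,a_2\}$ be twins. Call their common neighbours *roots*, and let $B$ be the set of other units.

Twins are not anchors and lie in no free triangle. So they are joined by an edge of $\Gamma'$ to each other, and to every root that is a pair.

Two roots cannot form a cut of $H$. Otherwise, by Lemma 4(d), the third root would have degree two or be a cut node. So every component of $H[B]$ is adjacent to all three roots. Hence $\Gamma$ has a $K_{3,3}$ minor, and Lemma 7 applies.

*The twins are plain.* Suppose that $a_2$ is a pair, with critical separation $(P,T,Q)$. Pass to $\Gamma'$. Replace each loose node of the separator by its only neighbour on one of the sides. By Lemma 4(b), this gives a separation $(P_0,T_0,Q_0)$ of $H$ of order at most three, with $a_2\in T_0$.

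If $a_2$ has no neighbour in $Q_0$, its two edges into $Q$ show that both nodes of the cut $T_0-a_2$ are its neighbours. They are not both roots. Nor can $a_1$ be in this cut, since its other neighbours are all adjacent to $a_2$. Hence $a_2$ has neighbours in $Q_0$, and likewise in $P_0$. It follows that $T_0=\{a_1,a_2,s\}$ for some $s$, and that $T$ has three nodes in $\tilde A$.

One side contains exactly one root $z$, and then $\{z,s\}$ is a cut of $H$. So $s$ is a pair but not a root. By Lemma 4(d), its halves lie on two internally disjoint paths between units of $P$ and $Q$ that avoid $\tilde A$. The fourth node of $T$ cannot meet both, a contradiction.

*A smaller system.* By (S4), some root is a pair $m=uv$ with both halves adjacent to $\tilde B$. Let its other edges be $ua_1$, $va_2$, $ub$ and $vd$. Define $\Gamma_1$ as follows.

- If neither $b$ nor $d$ is loose, replace $m$ by the edges $a_1b$ and $a_2d$. In this case $b,d$ also denote their units.
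- Otherwise, contract $ub$ if $b$ is loose, and $vd$ if $d$ is loose. Contracted nodes become plain, and a remaining half becomes loose.

Conditions (S1)–(S3) persist, because no loose node is adjacent to both $A$ and $B$. If $v$ becomes tied, its anchor is $a_2$, and similarly for $u$.

Apart from the edge $uv$, the graph $\Gamma_1$ is $\Gamma\setminus uv$ with nodes of degree two suppressed. Each side of a separation violating (S4) would contain two units, by Lemma 4(b). These cannot be just the two new plain nodes, which have at least four neighbours. So Lemma 5 gives (S4).

Suppose that $\Gamma_1$ has only seven units. They are $a_1,a_2,b,d$, two roots and one more unit $x$. For a graph $K_1$ as in Lemma 4(a), $K_1+a_1d$ is a minor of $\Gamma$. Its complement has maximum degree at most two and contains the path $a_1xa_2b$. In it, $a_1$ and $d$ have degree at most one. So the complement has no circuit, and we obtain $C_7^2$.

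Hence $\Gamma_1$ has at least eight units. By minimality, it has no twins.

*Conclusion.* By Lemma 7, $H$ has twins disjoint from $\{a_1,a_2,m\}$. They do not survive in $\Gamma_1$, so both are adjacent to $m$. A unit adjacent to $m$ only through a loose node has degree at least five. Thus $b,d$ are not loose, and are these twins. It follows that $A$ and $\{b,d\}$ are the only twins of $H$.

Suppose that there is another pair. By Lemma 7, its critical separation has $A$ and $\{b,d\}$ on opposite sides, so the separator contains $u$ and $v$. Replacing them by $a_1,a_2$ gives a critical separation with no twins on one side. This contradicts Lemma 7.

So $\Gamma_1$ has no pairs. By (S4) and Lemma 4(a), we can choose $K_1$ to be 4-connected. In $K_1+a_1d$, the edge $a_1a_2$ lies in three triangles, so this graph is not planar. The ends of this edge have degrees five and four. No graph in Lemma 1 with at least eight nodes has such an edge. □

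**Proposition 3** *If a system is non-planar and has at least eight units, then $H$ is 4-connected.*

**Proof.** By Lemmas 7 and 8, such a system has no critical pair. Contract pairs for as long as the graph stays non-planar, and call the result $\Gamma$.

Suppose that two pairs $m,m'$ remain. Then $\Gamma/m$ and $\Gamma/m'$ are planar, and $\Gamma/m/m'$ is 3-connected. Both splits respect its unique embedding, so $\Gamma$ is planar, a contradiction.

So at most one pair remains, and contracting it gives a system without pairs. Now (S4) shows that $H$ is 4-connected. □

## 5 Proof of Theorem 1

### 5.1 Two useful lemmas

Let $C$ be the subgraph of $G$ induced by the cubic nodes. By Lemma 3, it has girth at least five. Its Gallai–Edmonds decomposition consists of factor-critical components $D_i$, the set $A$ of their neighbours in $C$, and a part $C_0$ with a perfect matching. If $A\ne\emptyset$, there are more than $|A|$ components $D_i$.

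We take the edges of a maximum matching of $C$ as pairs, and the exposed nodes as loose. A pair in a triangle of $G'$ lies *along* it if one half is adjacent to both other nodes of the triangle. Otherwise it lies *across* it.

**Lemma 9**

(a) *Every maximum matching satisfies (S1), (S2) and (S4), and some maximum matching satisfies (S3). A tied node lies on a pentagon with two pairs, which have no other loose neighbour.*

(b) *If a pair lies along a triangle of units in $G'$, then the other two units are pairs that lie across it.*

**Proof.** Lemma 3(a), (b) and (d) give (S1), (S4) and part (b). They also show that a triangle at a loose node comes from a pentagon through two pairs. The absence of augmenting paths, together with Lemma 3(d), gives (S2) and the last claim of (a).

A component $D_i$ without a plain neighbour sends at least three edges to $A$, whose nodes are cubic. By Hall's theorem, all such components can be matched into $A$. This matching can be augmented to cover $A$. Hence we can arrange that every loose node has a plain neighbour, which gives (S3). □

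**Lemma 10** *Let $Z$ be a pentagon of $G$. It is impossible to contract $G-Z$ to five nodes, creating no parallel edges, so that each has degree at least four and each with two neighbours on $Z$ comes from a pair.*

**Proof.** Let $Z=z_0\dots z_4$. Suppose first that the outer neighbours $x_0,\dots,x_4$ are distinct. The non-edges among them form a matching, which we may assume to lie in $\{x_1x_2,x_3x_4\}$, $\{x_1x_3,x_2x_4\}$ or $\{x_1x_4,x_2x_3\}$. Take $i=1,1,2$ respectively, and contract $z_ix_i$, $z_{i+1}z_{i+2}$ and $z_{i+3}z_{i+4}$. The complement is a union of paths.

Otherwise, $Z$ and a pair form three paths $yw_0y'$, $yw_1w_2y'$ and $yw_3w_4y'$. Let $\ell_i$ be the outer neighbour of $w_i$. Each of the other four nodes occurs as some $\ell_i$, and three occur only once, so they form a $K_4$. By the hypotheses and Lemma 3, $\ell_1\ne\ell_2$ and $\ell_3\ne\ell_4$.

By symmetry, either $\ell_1\in\{\ell_3,\ell_4\}$ or $\ell_1=\ell_0$. In the first case, contract $w_0\ell_0$, $yw_1$, $w_2y'$ and $w_3w_4$. In the second, contract $w_3\ell_3$, $w_4y'$, $w_0y$ and $w_1w_2$. In both cases the complement is a path. □

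Fix a matching that makes $G$ a system. We obtain a contradiction for each possible number of units.

### 5.2 At most six units

A node outside a non-trivial component $D_i$ has at most $|D_i|/3$ neighbours in it. Indeed, $D_i$ has minimum degree at least two, and by Lemma 3 these neighbours are at distance at least three from each other.

Suppose that $|D_i|=2j+1$ with $j\ge2$. Then $D_i$ has at most $6-j$ neighbours, and an odd number of edges leave it. A pentagon has five neighbours, so $j\ge3$.

If $D_i$ has at most two neighbours, there are no further nodes, and these neighbours are plain. A single neighbour would force $|D_i|\ge12$, although $j\le5$. Two neighbours would force $j=4$, with exactly six edges leaving $D_i$. Both are impossible.

If $D_i$ has three neighbours, then $j=3$ and at most five edges leave it. So some neighbour $x$ receives only one. There is at most one further node, and if there is one, the three neighbours are pairwise non-adjacent. Hence $x$ has degree at most three, and lies in $A$. Then the further node exists and $x$ has degree two, a contradiction.

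So all $D_i$ are single nodes. A subcubic graph of girth at least five on $2k\le8$ nodes has $k$ pairwise non-adjacent nodes. If $|C_0|\le8$, we could therefore delete half of $C_0$ and all $D_i$, contrary to Lemma 3(f).

Hence $|C_0|\ge10$, and at most one unit lies outside $C_0$. So there is no $D_i$, and $C=C_0$. A plain node would force $|C|\ge12$, giving seven units. Thus $G$ is cubic, and (M6) applies. Lemma 3(f) excludes the Petersen graph.

One of the twelve-node graphs is a 9-circuit with three nodes joined to its residue classes modulo three. Its nine pentagons satisfy two independent relations over $\mathbb F_2$. The other is an 8-circuit with nodes $h_0,\dots,h_3$ joined to its residue classes modulo four, and edges $h_0h_2$, $h_1h_3$. Its eight pentagons satisfy one relation.

In both graphs, the pentagons span the seven-dimensional cycle space. By Lemma 3(e), no circuit is odd. Then only one cut is tight, so $w$ is not a facet.

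### 5.3 Seven units

There is no tied node. Otherwise Lemma 10 applies to its pentagon, after contracting the other pairs and loose nodes as in Lemma 4(a).

The complement $\bar H$ has maximum degree at most two. Suppose that it has no circuit. By Lemma 4(a), we can add one edge of each free triangle in turn and keep a union of paths, since at most one of the three closes a circuit. This gives $C_7^2$. So $\bar H$ has a circuit of length at most six, and its nodes have no loose neighbours.

*Length six.* There are no loose nodes, and the seventh unit is plain and adjacent to all others. By Lemma 9(b) there are no pairs, so $G$ has seven nodes.

*Length five.* There are no loose nodes, and the other two units are plain. By Lemma 9(b), every pair has a half adjacent to both. By Lemma 3(d), there is at most one pair, so $G$ has at most eight nodes.

*Length three.* Let the circuit be $u_1u_2u_3$, and let $a,b,c,d$ be the other units. Suppose that these four are plain. Apply $Y$–$\Delta$ to the loose nodes and to one half of each pair. The result is 4-coverable, contrary to Lemmas 2 and 3(b).

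So we may assume that $b$ is a pair $(u_1,u_2\,|\,u_3,y)$. If $y$ is a unit, it is a pair by Lemma 9(b). Then $b$ lies on a 4-circuit of $\bar H$, a case treated below.

Otherwise $y$ is loose, and adjacent to $c$ and $d$, say. Match $y$ with its neighbour in $b$, and call the new pair $b^*$. The other half of $b$ becomes free, so we have a system again. The edges of its complement are $u_1u_3$, $u_2u_3$, $b^*a$, $cd$ and at most one of $ac,ad$. There is no circuit, a contradiction.

*Length four.* Let the circuit be $a_1b_1a_2b_2$, and let $s_1,s_2,s_3$ be the other units. Suppose that the circuit has no pair. If the $s_i$ are pairwise non-adjacent in $H$, we are in the 4-coverable case above. Otherwise $G$ has at most eight nodes.

So let $a_1$ be a pair, lying along $a_1a_2s_1$. By Lemma 9(b), $a_2$ and $s_1$ are pairs, and $a_2$ lies along another triangle, say $a_1a_2s_2$. Then $s_2$ is a pair too, and there are no loose nodes.

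The eight halves form a circuit $0,1,\dots,7$ with chord $04$, where $s_1=12$, $a_2=34$, $s_2=56$ and $a_1=70$. The unit $s_3$ is adjacent to 3 and 7. We may assume that $b_1$ is adjacent to 1 and $b_2$ to 2.

If $b_2$ is adjacent to 5, contract $01$, $23$, $45$ and $67$. The complement is the circuit $(01,b_2,67,23,b_1,45,s_3)$.

So the units $t_1=b_1$, $t_2=b_2$ and $t_3=s_3$ form a triangle, with $t_i$ adjacent to $i$ and $i+4$. If all three are plain, then $Y$–$\Delta$ at node 0 gives $W_2$. This graph is clean and smaller than $G$, and hence friendly, contrary to Lemma 3(b).

So some $t_i$ is a pair. If it lies across the triangle, let $\bar k$ denote its half adjacent to $k$. Suppose that $\bar k$ is adjacent to a unit $t_j$ that has a neighbour $k\pm1$. By Lemma 3(d), $t_j$ is then a pair, with these two edges at different halves. Together with Lemma 9(b), this shows that $t_2$ is a pair.

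Suppose that $t_2$ lies along the triangle. Let $g$ be its half adjacent to 2 and 6, and $g'$ the other half. Then $t_1$ lies across, and by the symmetry $k\mapsto k+4$ we may assume that $\bar1$ is adjacent to $g'$. Contracting the following edges gives a complement that is a circuit, in this order:
$$12,\quad5\bar5,\quad70,\quad g'\bar1,\quad34,\quad6g,\quad t_3.$$

Suppose that $t_2$ lies across, say with $\bar2$ adjacent to $t_1$ and $\bar6$ to $t_3$. Then $t_1$ and $t_3$ are pairs, and they do not both lie along. By the symmetry $k\mapsto-k$, we may assume that $t_3$ lies across. So $\bar6$ is adjacent to $\bar3$, and the same conclusion holds for
$$01,\quad56,\quad2\bar2,\quad7\bar7,\quad34,\quad t_1,\quad\bar6\bar3.$$

### 5.4 At least eight units

By Proposition 3 and Lemma 4(a), $G$ contracts to a 4-connected graph $K$ on the units. No pair has loose neighbours at both halves. So each node of $K$ comes from a star in $G$ whose leaves are cubic. A node into which a loose node was contracted has degree at least five.

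If a node $v$ of degree four is a pair $(a,b\,|\,c,d)$, then $G$ has the minor $K-v+ab+cd$. We say that this arises by *splitting off* $v$. Any one edge between $\{a,b\}$ and $\{c,d\}$ may be added to it.

By Lemma 1, the following cases are exhaustive.

*$K$ is planar.* Since $G$ is not planar, the star of some node $v$ has a leaf whose outer edges $va,vb$ are not consecutive at $v$. Let $Z$ be the facial circuit of $K-v$ that surrounds $v$. It is induced, and $K-v-Z$ is connected and adjacent to all of $Z$. So $K-v-Z$ can be contracted to a node $o$ joined to all of $Z$.

If $v$ has degree at least five, contract $Z$ to five neighbours of $v$, keeping $a,b$ non-consecutive. Then contract the leaf into $a$. The complement is a path that ends in $b,v,o$.

Otherwise $v$ is a pair $(a,b\,|\,c,d)$, with cyclic order $a,c,b,d$. Splitting off gives a graph $K^*$ with a $K_5$ minor. This graph is 4-connected. Indeed, a 3-cut of $K^*$ would form, with $v$, a minimum cut of $K$. Its sides would yield disjoint paths from $a$ to $b$ and from $c$ to $d$ in $K-v$, contrary to planarity.

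Now Lemma 1 applies to $K^*$, and $(K^*+ac)\setminus cd$ is planar. So $K^*$ does not contain $K_{3,4}$, and is not 4-coverable. If $a,b,c,d$ form a $K_4$, then $K^*$ is $\Pi$, $K_4\square K_2$ or $Y^+$. Otherwise we may assume that $ac$ is a new edge, and then $K^*+ac=Y^+$.

However, $\Pi$ and $K_4\square K_2$ stay non-planar when an edge of a $K_4$ is deleted. The graph $Y^+$ stays non-planar when any edge is deleted. This is a contradiction.

*$K$ is 4-coverable.* Let $X$ be the cover and $U$ the set of other nodes, each of which is joined to all of $X$. No triangle has two nodes of degree four, so there is no tied node.

Suppose that a free node was contracted into $r$, and let $p,q$ be its other neighbours. Then $r\in X$, and $p,q$ lie both in $X$ or both in $U$.

Suppose that they lie in $U$. Write $X=\{r,x_2,x_3,x_4\}$, and choose further nodes $u_3,u_4\in U$. As $r$ has degree at least five, we may assume that $rx_2$ is an edge, contracting a fifth node of $U$ if necessary. Contract the free node into $p$ instead, and contract $u_4x_4$. The complement lies in the path $(x_2,x_3,r,q,u_3,p)$. Hence all neighbours of loose nodes lie in $X$.

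If $X$ has no pair, then $Y$–$\Delta$ gives a 4-coverable graph, as in Subsection 5.3. So some $x\in X$ is a pair, and $|U|=4$. If $X$ contains an edge, then splitting off $x$, with an added edge, leaves a complement without a circuit. Thus $K=K_{4,4}$, and by symmetry some $u\in U$ is a pair too.

Write these pairs as $(u,u_2\,|\,u_3,u_4)$ and $(x,x_2\,|\,x_3,x_4)$. Contract their adjacent halves to a node $m$, and the other halves into $u_3$ and $x_3$. The complement is the path $(u_3,u_2,u_4,m,x_4,x_2,x_3)$.

In the next four cases $K$ is 4-regular. So there are no loose nodes, and by Lemma 3(a) there is a pair. If $K$ has eight nodes, we also have the following.

**(P)** *There is no pair $(p,q\,|\,c,d)$ such that $pq$ is an edge and $c$ is adjacent to none of $p,q,d$.*

Indeed, Lemma 9(b) would give a pentagon. Contracting the other half into $c$ would then contradict Lemma 10.

*$K=L(K_{3,3})$.* Write the nodes as $ij$ with $i,j\in\{0,1,2\}$, adjacent when they agree in one coordinate. By Lemma 9(b), some pair lies across its triangles. We may assume that it is $00$, split as $(01,10\,|\,02,20)$. Split it off, adding the edge from $01$ to $20$, and contract $11$ and $21$ to a node $m$. The complement is the path $(20,12,01,22,10,02,m)$.

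*$K=K_4\square K_2$.* Every possible pair violates (P).

*$K=W$.* Two of the three splits of $a$ violate (P), with $v$ as the non-adjacent node. Splitting off the third, $(d,v\,|\,u,z)$, gives the complement $(d,e,u,v,z,c,b)$. By symmetry, $a,b,u,v$ are plain. By Lemma 9(b), no pair lies along a triangle.

Splitting off $d$ as $(a,c\,|\,u,z)$ gives the complement $(a,b,c,z,v,u,e)$, so $d$ and $e$ are plain. Splitting off $z$ as $(a,b\,|\,d,e)$ gives the complement $(d,b,c,a,e,u,v)$, and $c$ is symmetric to $z$. Hence $G$ is $W_1$ or $W_2$, contrary to Propositions 1 and 2.

*$K=Y$.* The split $(a_1,a_2\,|\,c,c')$ of $b$ violates (P). Splitting off $b$ as $(a_1,c\,|\,a_2,c')$ gives the complement $(a_1,c',c,a_2,a_4,b',a_3)$. By symmetry, $b,b',c,c'$ are plain. So $a_1$ can only be split as $(b,b'\,|\,a_2,a_4)$, and similarly for the other $a_i$.

If there is only one pair, then $Y$–$\Delta$ gives the friendly graph $Y^+$. Otherwise, by Lemma 3(d) and symmetry, the pairs are $a_1$ and $a_4$. Contract their adjacent halves to a node $m$, and the other halves into $b$ and $c$. The complement is the path $(c,a_2,c',m,b',a_3,b)$.

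*$K=Y^+$.* Suppose that a free node was contracted into $b$. Up to symmetry, contracting it differently gives $(Y^++cc')\setminus bc'$ or $(Y^++a_1c)\setminus bc$. Contract $a_1a_4$ in the first graph and $a_2a_3$ in the second. The complements are the paths $(c,a_2,c',b,a_3,b')$ and $(a_1,c',c,b,a_4,b')$.

A tied node with anchor $b$ would lie on a pentagon with $a_1$ and $a_2$. The plain node $b'$ would have two neighbours on this pentagon, contrary to Lemma 3. So there are no loose nodes, and $b,b'$ are plain.

By Lemma 9(b) and the splitting-off argument for $Y$, the nodes $a_1,a_2,c,c'$ are plain. So we may assume that $a_3$ is a pair $(c,c'\,|\,a_2,a_4)$. Split it off, adding $ca_2$. The complement consists of the paths $(c,a_1,c',a_2)$ and $(b,a_4,b')$.

Every case leads to a contradiction. So $G$ does not exist, and Theorem 1 follows. □

## 6 Further Work

A proof of (F3) by hand would make Theorem 1 independent of computation. The method of Subsection 3.3 may be suitable for this.

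One could also look for a signed version of Theorem 1, in which the signs of the edge weights are prescribed.

Finally, one could add the remaining facets of $\mathrm{CUT}(K_6)$ to the relaxation, which makes $K_6$ friendly. Sections 4 and 5 produce their forbidden minors almost entirely as $C_7^2$ or $DW_5$. It is therefore natural to ask whether these two graphs are then the only excluded minors.
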